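# The Outage Region of the Gaussian Interference Channel with Gradual Data Arrival to Within One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user real Gaussian interference channel under average power constraints, where bits reach the transmitters gradually, the activation times are random and unknown, and there is no feedback. We characterize the achievable pairs of per-user outage levels for all channel gains, powers and arrival rates, to within one bit per slot in the arrival rates. The activity durations and the law of the activation times are held fixed in this comparison. The characterization is exact when each cross gain is zero or at least one. It is a variational formula that involves neither a block length nor auxiliary random variables. We then evaluate the formula for symmetric channels at high SNR. Once the normalized arrival rate passes the W curve, the worst-case outage level grows linearly, with a slope that we determine, if the interference exponent lies in $(0,2/3)$. It jumps if the exponent lies in $[2/3,2)$.

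**Index Terms:** Gradual data arrival, Han–Kobayashi coding, interference channel, outage region, submodularity, Tx-Tx asynchrony.

## I. Introduction

With backlogged and synchronized transmitters, the capacity region of the two-user Gaussian interference channel (IC) is known under strong interference [3], [4], and to within one bit in general [5], [6]. Moshksar [1], continuing [2], removed both assumptions. In his model, each user must keep pace with a source that delivers bits at average rate $\lambda$, and neither user knows when the other became active. A code may then work at some offsets between the users and fail at others. The figure of merit is the outage level $\epsilon(\lambda)$, the smallest failure probability that can be guaranteed to each receiver.

Reference [1] bounds $\epsilon(\lambda)$ from above using bursts of point-to-point codewords. It closes by asking for a treatment of unequal arrival rates, a better scheme and a converse. We address all three questions for the Gaussian IC, with a scheme and a converse that are at most one bit apart.

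Asynchrony between backlogged users has been studied for the multiple access channel [8] and the IC [9], [10]. The closest approximation theorem is that of Raja, Prabhakaran and Viswanath [11] for the compound Gaussian IC. The present problem differs from these in two respects:

1. Encoding is causal. A bit that arrives near the end of the activity period cannot benefit from an earlier stretch that was free of interference.
2. The states of a receiver are not ordered. In [11], a stronger cross link shows more of the same signal, and superposition follows this order. Here, different offsets show different time windows of the interfering signal, and one code must serve an arbitrary set of such windows.

The main idea is to describe a code by its power and by the information that it leaks through the cross link during each *time interval*. We show that any such description can be reproduced, at a cost of at most one bit, by a Han–Kobayashi scheme whose common codewords are indexed by hashes of earlier common indices.

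Several ingredients are borrowed. The genie and the power split come from [5], [6], and the joint decoder is in the style of [7]. Hashing all data received so far is the sequential binning of [12]. The use of interval data was suggested by the positroid envelope of a matroid [13], although no result on matroids is needed.

Section II gives the model and the theorems. Sections III and IV present the scheme and its analysis. Section V proves the converse, Section VI treats high SNR, and Section VII concludes.

## II. System Model and Problem Formulation

Let $i'=3-i$ and $\mathsf C(x)=\frac12\log(1+x)$, with logarithms to base two. Random variables are in bold. The channel is
$$\boldsymbol y_{i,t}=\boldsymbol x_{i,t}+\sqrt{c_i}\,\boldsymbol x_{i',t}+\boldsymbol z_{i,t},\qquad i=1,2,$$
where $c_i\ge0$ and each noise sequence is i.i.d. $N(0,1)$.

Source $i$ starts at slot $\lceil n\boldsymbol d_i\rceil$, where $\boldsymbol d_1,\boldsymbol d_2$ are independent and uniform on $[0,D]$. The numbers of bits that it delivers in successive slots are i.i.d. and bounded, with mean $\lambda_i>0$. The bit values are i.i.d. uniform and independent of these numbers. The source stops after $\lfloor n\lambda_iL_i\rfloor$ bits, where $L_i>0$. The two sources are independent.

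The encoder of Tx $i$ counts slots from its own activation and does not depend on $(\boldsymbol d_1,\boldsymbol d_2)$. Each input is a function of the arrivals so far. The activity period has length $\boldsymbol T_{i,n}$, which may depend on the arrivals, and the input is zero outside it. We require
$$\boldsymbol T_{i,n}/n\to L_i\ \text{ a.s.},\qquad \sum_t\boldsymbol x_{i,t}^2\le P_i\boldsymbol T_{i,n},$$
where $P_i>0$. The first condition says that the transmission rate tends to $\lambda_i$. Rx $i$ observes only the activity period of Tx $i$ and is not told the offset $\boldsymbol s_i:=\boldsymbol d_{i'}-\boldsymbol d_i$.

The outage event $\mathcal O_i$ is that the bit-error-rate at Rx $i$, conditioned on $(\boldsymbol d_1,\boldsymbol d_2)$, does not tend to zero as $n\to\infty$. Let $\mathcal E(\lambda_1,\lambda_2)$ be the set of pairs $(\epsilon_1,\epsilon_2)$ for which some code sequence has $\Pr(\mathcal O_i)\le\epsilon_i$ for $i=1,2$. Let $\epsilon(\lambda)$ be the infimum of $\max\{\epsilon_1,\epsilon_2\}$ over $\mathcal E(\lambda,\lambda)$. Bernoulli arrivals and $L_i=1/\lambda_i$ give the model of [1]. Allowing several bits per slot accommodates $\lambda_i>1$.

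We use the scaled time $\bar t=t/n$. An *interval* is bounded, possibly empty, and of the form $[x,y)$. An *elementary set* is a finite union of intervals. Lebesgue measure is denoted by $|\cdot|$.

A *profile* for user $i$ is a pair $(p_i,\rho_i)$. The function $p_i:\mathbb R\to[0,\infty)$ vanishes outside $[0,L_i)$ and satisfies $\int p_i\le P_iL_i$. The function $\rho_i$ is defined on intervals and satisfies

- (P1) $0\le\rho_i(I)\le\int_I\mathsf C(c_{i'}p_i)$;
- (P2) $\rho_i(I)\le\rho_i(J)$ if $I\subseteq J$;
- (P3) $\rho_i(I\cup J)+\rho_i(I\cap J)\le\rho_i(I)+\rho_i(J)$ if $I\cup J$ is an interval.

We extend $\rho_i$ to elementary sets by summing over connected components. Define the private power
$$q_i:=\begin{cases}p_i/(1+c_{i'}p_i)&c_{i'}<1\\0&c_{i'}\ge1.\end{cases}\tag{1}$$
For a set $A$, let $p_i^A$ equal $q_i$ on $A$ and $p_i$ elsewhere.

When Rx $i$ is considered at offset $s$, the quantities of user $i'$ are read on the clock of user $i$. Thus $p_{i'}(\bar t)$ and $\rho_{i'}(U)$ stand for $p_{i'}(\bar t-s)$ and $\rho_{i'}(U-s)$.

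A *cut* for Rx $i$ consists of a split of $\mathcal T=[0,L_i)$ into a past $\mathcal P=[0,\tau)$ and a nonempty future $\mathcal F=[\tau,L_i)$, together with elementary sets $A,B\subseteq\mathcal F$. Its value is
$$\Phi_i:=\big[\rho_i(\mathcal P\cup A)-\rho_i(\mathcal P)\big]-\big[\rho_{i'}(\mathcal T)-\rho_{i'}(\mathcal P\cup B)\big]+\int_{\mathcal F}\mathsf C\big(p_i^A+c_ip_{i'}^B\big).\tag{2}$$
For a pair of profiles, the set of *admissible offsets* is
$$\mathcal S_i(\lambda):=\{s:\Phi_i\ge\lambda|\mathcal F|\text{ for every cut}\}.$$
Let $\mathcal E^*(\lambda_1,\lambda_2)$ be the set of pairs $(\epsilon_1,\epsilon_2)$ for which some pair of profiles satisfies $\Pr(\boldsymbol s_i\notin\mathcal S_i(\lambda_i))\le\epsilon_i$ for $i=1,2$.

**Theorem 1.** *Fix $c_i,P_i,L_i$ and $D$. Let $g_i=\frac12$ if $0<c_{i'}<1$ and $g_i=0$ otherwise, and put $g=g_1+g_2\le1$. For all $\lambda_1,\lambda_2>0$,*
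$$\mathcal E^*(\lambda_1+g,\lambda_2+g)\subseteq\mathcal E(\lambda_1,\lambda_2)\subseteq\mathcal E^*(\lambda_1,\lambda_2).$$
*In particular, $\mathcal E=\mathcal E^*$ if $c_1,c_2\in\{0\}\cup[1,\infty)$.*

*Proof.* Propositions 1 and 2 give the first inclusion, and Proposition 3 gives the second. ∎

*Remark 1.* The three propositions hold offset by offset and for each receiver separately. They therefore apply to any law of the activation times on $[0,D]^2$. Requiring prescribed sets of offsets to be admissible is a convex constraint on $(\lambda_i,p_i,\rho_i)_{i=1,2}$, since (2) is linear in the $\rho_i$ and concave in the $p_i$. ◊

For the second theorem, let $P_1=P_2=P\to\infty$ and $\log(c_iP)/\log P\to\beta\in(0,2)$ for $i=1,2$. Fixed positive cross gains correspond to $\beta=1$. Put $\Lambda=\frac12\log P$, $\lambda=r\Lambda$ and $L_i=1/\lambda$, and keep $r>0$ and $\alpha:=\lambda D>0$ fixed. The distribution function of $\lambda|\boldsymbol d_1-\boldsymbol d_2|$ is
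$$F(x)=1-\big((1-x/\alpha)^+\big)^2,\qquad x\ge0.$$
The W curve of [5] is
$$r^*:=\min\big\{\max\{\beta,1-\beta\},\ \tfrac12\max\{\beta,2-\beta\}\big\}.$$
Let $\underline\epsilon$ and $\overline\epsilon$ be the lower and upper limits of $\epsilon(\lambda)$ as $P\to\infty$.

**Theorem 2.** *In this setting, the following hold.*

1. *If $r<r^*$, then $\epsilon(\lambda)=0$ for all large $P$.*
2. *Let $\beta<\frac23$, $m:=\min\{\beta,2-3\beta\}$ and $\theta:=(r-r^*)/m\in(0,1)$. Then*
$$\frac14F\Big(\min\Big\{\frac12,\frac{8\theta}{1+8\theta}\Big\}\Big)\le\underline\epsilon\le\overline\epsilon\le F\Big(\frac{2\theta}{1+\theta}\Big).$$
*Both bounds equal $4\theta/\alpha+O(\theta^2)$ as $\theta\to0$.*
3. *If $\beta\ge\frac23$ and $r>r^*$, then $\underline\epsilon\ge\frac14F(1)$.*
4. *Let $\beta=1$ and $\frac12<r<1$. If $r>\frac{\sqrt5-1}2$ or $\alpha\ge\frac{3r-1}{2r-1}$, then*
$$\underline\epsilon=\overline\epsilon=\frac12F\Big(2-\frac1r\Big)+\frac12F\Big(2r-2+\frac1r\Big).$$

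*Proof.* See Section VI and Appendix C. ∎

*Remark 2.* For fixed positive cross gains, the bounds in [1] tend to $2rF(1)$ when $r<\frac12$, where the true value is zero. For $\frac12<r<1$, Appendix B of [1] gives $F(1)$, which is the probability that the activity periods overlap. ◊

## III. A Transmission Scheme with Hashed Common Labels

We first record some properties of a profile, omitting the user index. Let $I_1,\dots,I_N$ be consecutive intervals. Put $e(0,k)=0$ and
$$e(a,k):=\rho(I_a\cup\dots\cup I_k)-\rho(I_a\cup\dots\cup I_{k-1}),\qquad1\le a\le k.$$
By (P2) and (P3), $e(a,k)$ is nondecreasing in $a\in\{0,\dots,k\}$. If $U$ is a union of some of the $I_k$, let $b_U(k)$ be the first index in the component of $U$ that contains $I_k$. Telescoping gives
$$\rho(U)=\sum_{k:\,I_k\subseteq U}e(b_U(k),k).\tag{3}$$

**Lemma 1.** *For elementary sets $U,U'$ and an interval $I$,*
$$\rho(U\cup U')+\rho(U\cap U')\le\rho(U)+\rho(U'),\qquad\rho(U\cap I)\le\rho(U).$$
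*If $\rho(J)\le\int_Jf$ for all intervals $J$, then $\rho(U\cup U')\le\rho(U)+\int_{U'\setminus U}f$.*

*Proof.* Choose the $I_k$ so that $U$ and $U'$ are unions of them, and compare the terms of (3). If $I_k$ lies in both sets, then $b_{U\cap U'}(k)$ is the larger of $b_U(k),b_{U'}(k)$, and $b_{U\cup U'}(k)$ is at most the smaller. If $I_k$ lies in only one set, say $U$, then $b_{U\cup U'}(k)\le b_U(k)$. This proves the first inequality. The second is (P2) applied to each component. The last follows by applying the first to $U$ and $U'\setminus U$. ∎

In particular, $|\rho_i(I)-\rho_i(J)|\le\int_{I\triangle J}\mathsf C(c_{i'}p_i)$ for intervals $I,J$. Hence (2) is continuous in $s$, and $\mathcal S_i(\lambda)$ is closed.

Put
$$\gamma_i:=\mathsf C(c_{i'}q_i)\le g_i,\qquad\chi_i:=\mathsf C(c_{i'}p_i)-\gamma_i.$$
We call a profile *reduced* if $\rho_i(I)\le\int_I\chi_i$ for every interval $I$. The scheme is built from two reduced profiles.

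**Parameters.** Fix $0<\eta<\frac12$ and put $\delta=\frac15\eta\min_i\lambda_iL_i$. Choose a continuous $\tilde p_i\ge0$ supported in $[0,L_i]$, with $\int\tilde p_i<P_iL_i$, and define $\tilde q_i$ from it by (1). All integrands below are Lipschitz functions of the powers. We take $\tilde p_i$ so close to $p_i$ in $L^1$ that the substitution changes the mean in (7) by at most $\delta$, for all offsets and sets. Choose $N\ge3/\eta$ so large that $\int_U\chi_i\le\delta$ whenever $|U|\le4L_i/N$.

We describe one transmitter and again omit its index. Divide $[0,L)$ into $N$ equal intervals $I_k$. Block $k$ consists of the slots $t$ with $t/n\in I_k$.

**Messages.** For $3\le k\le(1-\eta)N$, the message $w_k$ consists of the next $\lfloor n\lambda L/N\rfloor$ source bits. The other messages are empty. A *check* of $\lceil\sqrt n\rceil$ bits, which is a hash of all these source bits, is appended to the last nonempty message. The remaining source bits are discarded. They form a fraction of at most $2\eta+o(1)$.

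**Labels.** Block $k$ has a label $\ell_k=(\ell_{0,k},\dots,\ell_{k-1,k})$. Its field $\ell_{a,k}$ has $\lfloor n(e(a+1,k)-e(a,k))\rfloor$ bits and is given by
$$\ell_{0,k}=H_{0,k}(w_1,\dots,w_k),\qquad\ell_{a,k}=H_{a,k}(\ell_a,\dots,\ell_{k-1}),\quad1\le a<k.\tag{4}$$
All hashes are independent, uniformly random functions. The fields with $a<b$ contain $ne(b,k)+O(1)$ bits in total.

A field with $a\ge1$ is a parity check for a receiver whose window reaches back to block $a$. To a receiver whose window opens later, it looks like new information. This is how one code realizes the values of $\rho$ on all windows at once.

**Signals.** In block $k$, the transmitter sends
$$\boldsymbol u_k(\ell_k)+\boldsymbol v_k(w_1,\dots,w_k).$$
All entries of the common codewords $\boldsymbol u_k(\cdot)$ and the private codewords $\boldsymbol v_k(\cdot)$ are independent centred Gaussian variables. Their variances in slot $t$ are $(\tilde p-\tilde q)(t/n)$ and $\tilde q(t/n)$, respectively.

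The transmitter falls silent if some $w_k$ is unavailable at the start of block $k$, or if the next symbol would raise its energy above $nPL$. Both events have exponentially small probability, so we may ignore them in the analysis. The activity period ends after block $N$ or at the last arrival, whichever is later. By the Borel–Cantelli lemma, $\boldsymbol T_n/n\to L$ almost surely.

## IV. Conditions for Successful Communication

**Proposition 1.** *Given two reduced profiles, there is a code sequence for the rates $(\lambda_1,\lambda_2)$ such that, for $i=1,2$, the bit-error-rate at Rx $i$ tends to zero whenever $d_{i'}-d_i\in\mathcal S_i(\lambda_i+g_{i'})$.*

*Proof.* Consider Rx 1 at an offset $s\in\mathcal S_1(\lambda_1+g_2)$. Suppose first that it knows the offset in slots, which is an integer within distance one of $ns$. All estimates below are uniform in the offset.

Let $k_0,\dots,k_1$ be the blocks of Tx 2 that meet the $N$ blocks of Tx 1. Let $\mathcal T^+$ be their union on the scaled axis, which may be empty. Call a sequence of labels for these blocks *consistent* if it satisfies (4) for $k_0\le a<k\le k_1$.

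A *candidate* consists of any message sequence $\hat w$ for Tx 1, whether or not its check is valid, and a consistent label sequence for Tx 2. The receiver selects a candidate of maximum likelihood. It treats the private signal of Tx 2 as noise, so the total noise variance is $\nu_t=1+c_1\tilde q_2$.

Classify the candidates with $\hat w\ne w$ by three items:

- the first block $j$ in which the messages differ, whose starting time we take as $\tau$;
- the union $A$ of the blocks $k\ge j$ in which the candidate's label for Tx 1 is correct;
- the union $B^+\subseteq\mathcal T^+$ of the blocks in which its label for Tx 2 is correct.

There are at most $N4^N$ classes. Fix one, and put $B=B^+\cap\mathcal F$.

*Counting messages.* At most $2^{n\lambda_1(|\mathcal F|-\eta L_1)+o(n)}$ sequences first differ from $w$ in block $j$. Fix one and reveal the hashes in increasing order of $k$. Let $I_k\subseteq A$ and $b=b_{\mathcal P\cup A}(k)$. For every $a<b$, the hash $H_{a,k}$ has different arguments under $\hat w$ and $w$. For $a=0$ the messages differ, and for $a\ge1$ the labels of block $b-1$ differ. The labels of block $k$ therefore agree with conditional probability at most $2^{-ne(b,k)+O(1)}$. By (3), the probability of the agreement set $A$ is at most
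$$2^{-n[\rho_1(\mathcal P\cup A)-\rho_1(\mathcal P)]+O(1)}.\tag{5}$$

*Counting labels.* Build a consistent sequence for Tx 2 one block at a time. In a block $k$ outside $B^+$, only the fields with $a<k_0$ are free, so there are at most $2^{ne(k_0,k)}$ continuations. In a block inside $B^+$, the only possible continuation is the true label. With $b=b_{B^+}(k)$, this label is consistent only if the hashes with $k_0\le a<b$ agree on different arguments. That has probability $2^{-n[e(b,k)-e(k_0,k)]+O(1)}$. By (3), the expected number of sequences is at most $2^{n[\rho_2(\mathcal T^+)-\rho_2(B^+)]+O(1)}$.

Since the profile is reduced, Lemma 1 and the choice of $N$ give
$$\rho_2(\mathcal T^+)\le\rho_2(\mathcal T)+\delta,\qquad\rho_2(\mathcal P\cup B)\le\rho_2(B^+)+\int_{\mathcal P\setminus B^+}\chi_2.$$
The hashes of the two users are independent. Together with (5), this bounds the expected size of the class by a number $M$ with
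$$\begin{aligned}\frac1n\log M={}&\lambda_1(|\mathcal F|-\eta L_1)-[\rho_1(\mathcal P\cup A)-\rho_1(\mathcal P)]\\&+[\rho_2(\mathcal T)-\rho_2(\mathcal P\cup B)]+\int_{\mathcal P\setminus B^+}\chi_2+\delta+o(1).\end{aligned}\tag{6}$$

*Likelihoods.* Condition on the sources and the hashes. The codewords of a candidate that were not transmitted are independent of the transmitted codewords and of the output. Let $\pi_t$ be their total received power in slot $t$. Apart from $O(1)$ boundary slots,
$$\nu_t+\pi_t=\begin{cases}1+\tilde p_1^A+c_1\tilde p_2^B&\text{on }\mathcal F\\1+c_1\tilde p_2&\text{on }\mathcal P\setminus B^+\\\nu_t&\text{on }\mathcal P\cap B^+.\end{cases}$$

Average the likelihood of the candidate over these codewords, and let $2^{\boldsymbol\imath}$ be the ratio of the true likelihood to this average. The variable $\boldsymbol\imath$ is the same throughout the class. It equals $\sum_t\mathsf C(\pi_t/\nu_t)$ plus $\frac12\log e$ times the difference of two chi-square variables, each with $\lceil nL_1\rceil$ degrees of freedom. Hence $\Pr(\boldsymbol\imath<\mathbb E\boldsymbol\imath-n\delta)$ is exponentially small, and
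$$\frac1n\mathbb E\boldsymbol\imath\ge\int_{\mathcal F}\big[\mathsf C(p_1^A+c_1p_2^B)-\gamma_2\big]+\int_{\mathcal P\setminus B^+}\chi_2-\delta-o(1).\tag{7}$$
Subtracting (6) from (7), we get
$$\frac1n(\mathbb E\boldsymbol\imath-\log M)\ge\Phi_1-(\lambda_1+g_2)|\mathcal F|+\eta\lambda_1L_1-2\delta-o(1)\ge3\delta-o(1).$$

Given the transmitted codewords and the output, Markov's inequality shows that a candidate matches or exceeds the true likelihood with probability at most $2^{-\boldsymbol\imath}$. The class therefore causes an error with probability at most
$$\Pr(\boldsymbol\imath<\log M+n\delta)+2^{-n\delta},$$
which is exponentially small.

*Unknown offset.* The receiver runs this decoder for each of the $O(n)$ possible integer offsets and outputs a result whose check is valid. This way of pruning a list is standard; see [14]. The list depends on the check function only through its value on the true data. Wrong data therefore pass with probability $O(n2^{-\sqrt n})$.

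The error probabilities still tend to zero after summation over both receivers and the $O(n)$ relevant integer offsets. Thus one realization of the hashes and codewords gives a bit-error-rate of at most $2\eta+o(1)$ at all these offsets. Letting $\eta$ decrease to zero slowly with $n$ completes the proof. ∎

The restriction to reduced profiles costs at most another half bit.

**Proposition 2.** *For any two profiles $(p_i,\rho_i)$ there are reduced profiles $(p_i,\rho_i')$ whose admissible sets satisfy $\mathcal S_i'(\lambda)\supseteq\mathcal S_i(\lambda+g_i)$ for all $\lambda$ and $i=1,2$.*

*Proof.* See Appendix A. ∎

## V. A Converse for Arbitrary Codes

**Proposition 3.** *For every code sequence for the rates $(\lambda_1,\lambda_2)$ there is a pair of profiles with the following property. If the bit-error-rate at Rx $i$ tends to zero at $(d_1,d_2)$, then $d_{i'}-d_i\in\mathcal S_i(\lambda_i)$.*

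We first construct the profiles. Choose $\eta_n\to0$ such that $\Pr(\boldsymbol T_{i,n}>n(L_i+\eta_n))\to0$. Truncate the activity period at $n(L_i+\eta_n)$, and silence Tx $i$ before its energy exceeds $nP_i(L_i+\eta_n)$. The encoders remain causal, and the bit-error-rates change by $o(1)$.

On the clock of user $i$, put
$$p_{i,t}=\mathbb E\boldsymbol x_{i,t}^2,\qquad\tilde{\boldsymbol y}_{i,t}=\sqrt{c_{i'}}\,\boldsymbol x_{i,t}+\tilde{\boldsymbol z}_{i,t},$$
where the $\tilde{\boldsymbol z}_{i,t}$ are new independent $N(0,1)$ variables. We write $\boldsymbol x_i$ for the whole input sequence. In subscripts and sums, an elementary set $U$ stands for the slots with $t/n\in U$. The function
$$J_i(U):=I(\boldsymbol x_i;\tilde{\boldsymbol y}_{i,U})=h(\tilde{\boldsymbol y}_{i,U})-h(\tilde{\boldsymbol z}_{i,U})$$
is nondecreasing, submodular and at most $\sum_{t\in U}\mathsf C(c_{i'}p_{i,t})$.

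Let $\operatorname{Lim}$ denote the limit in $n$ along a fixed nonprincipal ultrafilter. For intervals $I$, define
$$\rho_i(I):=\operatorname{Lim}\frac1nJ_i(I),\qquad Q_i(\bar t):=\operatorname{Lim}\frac1n\sum_{t<n\bar t}p_{i,t}.$$
The function $Q_i$ is nondecreasing, so it has a derivative $p_i$ almost everywhere. This derivative vanishes outside $[0,L_i]$ and satisfies $\int p_i\le P_iL_i$.

**Lemma 2.** *Let $f:[0,\infty)^2\to[0,\infty)$ be continuous, concave and nondecreasing, with $f(x,y)\le K\sqrt{x+y}$ for some $K$. If the integers $\Delta_n$ equal $ns+O(1)$, then for every elementary set $U$,*
$$\operatorname{Lim}\frac1n\sum_{t\in U}f(p_{1,t},p_{2,t-\Delta_n})\le\int_Uf\big(p_1(\bar t),p_2(\bar t-s)\big)\,d\bar t.$$

*Proof.* See Appendix B. ∎

Lemma 2 gives (P1), while (P2) and (P3) are inherited from $J_i$. Subadditivity of $J_i$ gives
$$\operatorname{Lim}\frac1nJ_i(U)\le\rho_i(U),\quad\text{with equality if $U$ is an interval.}\tag{8}$$
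The profiles do not depend on the offset.

*Proof of Proposition 3.* Take $i=1$, fix a cut, and read user 2 on the clock of user 1. Rounding the offset affects $O(1)$ slots, each of which contributes $O(\log n)$ to $J_2$.

Let $\boldsymbol V$ record the numbers and values of all bits that reach Tx 1 during $\mathcal P$. It determines $\boldsymbol x_{1,\mathcal P}$. Let $\boldsymbol W$ consist of the source bits whose indices exceed $n\lambda_1\tau+n^{2/3}$. With probability tending to one, none of them arrives during $\mathcal P$. Hence $H(\boldsymbol W|\boldsymbol V)\ge n\lambda_1|\mathcal F|-o(n)$.

By Fano's inequality applied to each bit, and by concavity, the entropy of $\boldsymbol W$ given the decoder's input is $o(n)$. Besides $\boldsymbol y_{1,\mathcal T}$, this input contains the length of the activity period and $o(n)$ further outputs. The length carries $O(\log n)$ bits. The further outputs have expected energy $O(n)$, so they carry $o(n)$ bits by Jensen's inequality. Therefore,
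$$n\lambda_1|\mathcal F|-o(n)\le I(\boldsymbol x_1;\boldsymbol y_{1,\mathcal T}|\boldsymbol V)=I(\boldsymbol x_1,\boldsymbol x_2;\boldsymbol y_{1,\mathcal T}|\boldsymbol V)-J_2(\mathcal T).\tag{9}$$

We claim that
$$I(\boldsymbol x_1,\boldsymbol x_2;\boldsymbol y_{1,\mathcal T}|\boldsymbol V)\le I(\boldsymbol x_1;\tilde{\boldsymbol y}_{1,A}|\boldsymbol V)+J_2(\mathcal P\cup B)+\sum_{t\in\mathcal F}\mathsf C(p_{1,t}^A+c_1p_{2,t}^B).\tag{10}$$
Let $E\subseteq\mathcal T$, and let $\boldsymbol V'$ be either $\boldsymbol V$ or $(\boldsymbol V,\tilde{\boldsymbol y}_{1,A})$. The channel is memoryless and $\boldsymbol x_2$ is independent of $(\boldsymbol x_1,\boldsymbol V')$, so
$$I(\boldsymbol x_1,\boldsymbol x_2;\boldsymbol y_{1,\mathcal T}|\boldsymbol V')\le J_2(E)+I(\boldsymbol x_1;(\boldsymbol x_1+\boldsymbol z_1)_E|\boldsymbol V')+\sum_{t\in\mathcal T\setminus E}I(\boldsymbol x_1,\boldsymbol x_2;\boldsymbol y_{1,t}|\boldsymbol V').\tag{11}$$
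The slots in $\mathcal P$ contribute nothing to the middle term. There are two cases.

1. Let $c_2<1$. Reveal $\tilde{\boldsymbol y}_{1,A}$ to the receiver, which costs the first term on the right of (10). Apply (11) with $\boldsymbol V'=(\boldsymbol V,\tilde{\boldsymbol y}_{1,A})$ and $E=\mathcal P\cup B$. Linear estimation gives $\mathbb E\operatorname{Var}(\boldsymbol x_{1,t}|\boldsymbol V')\le p_{1,t}^A$. A slot in $B$ thus contributes at most $\mathsf C(p_{1,t}^A)$, and a slot in $\mathcal F\setminus B$ at most $\mathsf C(p_{1,t}^A+c_1p_{2,t})$. This proves (10).

2. Let $c_2\ge1$. Apply (11) with $\boldsymbol V'=\boldsymbol V$ and $E=\mathcal P\cup A\cup B$. We have
$$J_2(E)\le J_2(\mathcal P\cup B)+\sum_{t\in A\setminus B}\mathsf C(c_1p_{2,t}).$$
Since $\boldsymbol x_1+\boldsymbol z_1$ is a stochastically degraded version of $\tilde{\boldsymbol y}_1$, the middle term of (11) is at most $I(\boldsymbol x_1;\tilde{\boldsymbol y}_{1,A}|\boldsymbol V)+\sum_{t\in B\setminus A}\mathsf C(p_{1,t})$. A slot outside $E$ contributes at most $\mathsf C(p_{1,t}+c_1p_{2,t})$. Again (10) follows.

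Given $\boldsymbol V$, the vector $\tilde{\boldsymbol y}_{1,\mathcal P}$ is a constant plus independent noise. Thus
$$h(\tilde{\boldsymbol y}_{1,A}|\boldsymbol V)=h(\tilde{\boldsymbol y}_{1,A}|\boldsymbol V,\tilde{\boldsymbol y}_{1,\mathcal P})\le h(\tilde{\boldsymbol y}_{1,A}|\tilde{\boldsymbol y}_{1,\mathcal P}),$$
which gives $I(\boldsymbol x_1;\tilde{\boldsymbol y}_{1,A}|\boldsymbol V)\le J_1(\mathcal P\cup A)-J_1(\mathcal P)$.

Combine this with (9) and (10), divide by $n$ and take $\operatorname{Lim}$. The only sets that enter with a negative sign are the intervals $\mathcal P$ and $\mathcal T$. Hence (8) and Lemma 2 give $\lambda_1|\mathcal F|\le\Phi_1$. ∎

## VI. Exploring the Bounds in Theorem 1: The High-SNR Regime

Rescale time and $\rho_i$ so that $L_i=1$ and $D=\alpha$. This leaves $\mathcal E^*$ unchanged. We write $\lesssim$ for an inequality that holds up to a term tending to zero as $P\to\infty$, uniformly over profiles, offsets and cuts.

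By Jensen's inequality and $c_{i'}q_i\le1$, the integral in (2) divided by $\Lambda$ is, up to $o(1)$, at most the integral over $\mathcal F$ of the following values.

| | outside $B$, user $i'$ active | inside $B$, or user $i'$ inactive |
|---|---|---|
| outside $A$ | $\max\{1,\beta\}$ | $1$ |
| inside $A$ | $\max\{\beta,1-\beta\}$ | $(1-\beta)^+$ |

For constant power $P$, the normalized integrand converges uniformly to these values. Put $\phi_0:=r^*-(1-\beta)^+$. If $\beta<\frac23$, then $r^*=\max\{\beta,1-\beta\}$ and $m=1-r^*-\phi_0$.

### A. Upper bounds

Take $p_i=P$ on $[0,1)$ and $\rho_i(I)=(1-o(1))\Lambda\int_I\phi_i$, where $0\le\phi_i\le\beta$ and $\phi_i$ vanishes outside $[0,1)$. The factor $1-o(1)$ is chosen so that (P1) holds. We can minimize (2) over $A$ and $B$ pointwise. An offset is therefore admissible at rate $(r-o(1))\Lambda$ if, for every $\mathcal F$,
$$\int_{\mathcal F}\min\big\{\max\{1,\beta\}-\phi_{i'},\ \max\{\beta,1-\beta\}+\phi_i-\phi_{i'},\ 1,\ (1-\beta)^++\phi_i\big\}\ge r|\mathcal F|.\tag{12}$$
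The $o(1)$ loss and the gap $g$ are absorbed by designing for a slightly larger $r$. This suffices because the claimed bounds are continuous in $r$.

*Part 1.* For $\phi_i=\phi_0$ on $[0,1)$, the integrand in (12) is at least $r^*$ at every offset.

*Part 2.* Let $\sigma=2\theta/(1+\theta)$. Put $\zeta(u)=1-\theta\lfloor u/\sigma\rfloor$ on $(0,1]$ and $\zeta=0$ elsewhere, so that $0\le\zeta\le1$. Take $\phi_i(\bar t)=\phi_0+m\zeta(1-\bar t)$ on $[0,1)$. Then (12) becomes
$$\int_0^v\big(\zeta(u)-\zeta(u+s)\big)\,du\ge\theta v,\qquad0\le v\le1.\tag{13}$$

Let $s\ge\sigma$. The integrand is at least $\theta$ for $u\le1-s$. On $[(1-s)^+,1]$ the left side of (13) is concave in $v$, and at $v=1$ it equals $\int_0^s\zeta\ge\sigma\ge\theta$. Thus (13) holds.

Let $s\le-\sigma$. The left side is at least $\int_{v-\sigma}^v\zeta$. This equals $v$ for $v\le\sigma$, and $\theta(2-v)$ for $v\ge\sigma$. Again (13) holds. Hence $\overline\epsilon\le F(\sigma)$.

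### B. Lower bounds

By Theorem 1, there are profiles with $\Pr(\boldsymbol s_i\notin\mathcal S_i)\lesssim\epsilon(\lambda)$, where $\mathcal S_i=\mathcal S_i(\lambda)$. Define
$$a_i:=\min\big(\{1\}\cup(\mathcal S_i\cap[0,1])\big),\qquad b_i:=\min\big(\{1\}\cup((-\mathcal S_i)\cap[0,1])\big),$$
and put $a=a_1+a_2$ and $b=b_1+b_2$. No offset in $(-b_i,a_i)$ is admissible. Since $F$ is concave and $F(0)=0$,
$$4\epsilon(\lambda)\gtrsim\sum_{i=1,2}\big(F(a_i)+F(b_i)\big)\ge F(a+b).\tag{14}$$

On the clock of user $i$, write
$$R_i(x,y):=\rho_i([x,y))/\Lambda,\qquad X_i(v):=R_i(0,1)-R_i(0,1-v).$$
By (P1), $R_i(x,y)\lesssim\beta(y-x)$. Each case distinction below is made along a subsequence of values of $P$.

*Part 2.* By (14), we may assume $\Sigma:=a+b\le\frac12$. Put $Z_i(v)=(X_i(v)-\phi_0v)/m$, and take $\mathcal F=[1-v,1)$ and $B=\emptyset$. At offset $a_i$, the choice $A=[1-v,1-a_{i'})$ gives
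$$\theta v\lesssim a_{i'}+Z_i(v)-Z_i(a_{i'})-Z_{i'}(v+a_i)+Z_{i'}(a_i),\qquad a_{i'}\le v\le1-a_i.\tag{15}$$
At offset $-b_i$, (P3) shows that the second bracket in (2) is at least $\Lambda X_{i'}(v-b_i)$. The choice $A=\mathcal F$ then gives
$$\theta v\lesssim Z_i(v)-Z_{i'}(v-b_i),\qquad b_i\le v\le1.\tag{16}$$

Add (15) for user 1 at $v$ to (15) for user 2 at $v+a_1$. Likewise, add (16) for user 1 at $v+b$ to (16) for user 2 at $v+b_2$. With $v_0=1-\Sigma\ge\frac12$, we obtain
$$\begin{aligned}Z_1(v+a)-Z_1(v)&\lesssim a-2\theta v_0,&&v_0\le v\le v_0+b,\\Z_1(v+b)-Z_1(v)&\gtrsim2\theta v_0,&&v_0\le v\le v_0+a.\end{aligned}$$
The second line gives $\beta b/m\gtrsim\theta$, so $\Sigma$ stays away from zero. The two left sides have the same integral over their respective ranges. Consequently,
$$2\theta(1-\Sigma)\Sigma\lesssim ab\le\Sigma^2/4.$$
Thus $\Sigma\gtrsim8\theta/(1+8\theta)$, and (14) completes part 2.

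*Part 3.* Here $2r^*=\max\{1,\beta\}+(1-\beta)^+$. Suppose $a<1$. At offset $a_i$, take $\mathcal F=[1-a,1)$ and $A=B=[1-a,1-a_{i'})$. Then
$$ra\lesssim[X_i(a)-X_i(a_{i'})]-[X_{i'}(a)-X_{i'}(a_i)]+\max\{1,\beta\}a_{i'}+(1-\beta)^+a_i.$$
The brackets cancel in the sum over $i$, leaving $2ra\lesssim2r^*a$. Hence $a\to0$.

Now take $\mathcal F=[0,1)$ at the same offsets, with $A=B=\emptyset$ for Rx 1 and $A=B=\mathcal F$ for Rx 2. We get
$$r\lesssim\max\{1,\beta\}-R_2(0,1-a_1),\qquad r\lesssim R_2(0,1)+(1-\beta)^+.$$
Their sum gives $2r\lesssim2r^*+\beta a_1$, contradicting $r>r^*$. Therefore $a\ge1$ for all large $P$, and (14) proves part 3. Part 4 is proved in Appendix C.

## VII. Discussion and Concluding Remarks

Up to one bit per slot, the offsets at which a code can serve each receiver are governed by its power and by the information that it leaks over time intervals. One scheme reproduces these quantities at all offsets simultaneously, and under strong interference it is optimal. For symmetric channels at high SNR, accepting a small outage probability buys a proportional increase in normalized rate if $\beta<\frac23$. If $\frac23\le\beta<2$, an outage probability below $\frac14F(1)$ buys none.

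Theorem 1 has two limitations. Its gap is in the arrival rates, so near a jump the two bounds on the outage level can be far apart. Also, $\mathcal E^*$ is defined by an optimization over functions, which we have evaluated only as far as Theorem 2. The following questions remain:

1. Can the gap be lowered to half a bit, its value for synchronous and backlogged users of the real channel [5]?
2. What is the exact high-SNR outage curve in the cases that Theorem 2 leaves open?
3. Is there a similar formula for finite alphabets, where the concavity used in Lemma 2 is unavailable?

## Appendix A: Proof of Proposition 2

We use the convolution of a submodular function with a modular one [15]. For elementary $U$, let
$$\psi_i(U):=\inf_{E\supseteq U}\Big\{\rho_i(E)+\int_{\mathbb R\setminus E}\gamma_i\Big\},$$
where $E$ ranges over elementary sets. This function is nondecreasing. It is also submodular, by Lemma 1 applied to the union and intersection of two competing sets $E$.

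Put $\rho_i'(I)=\psi_i(I)-\psi_i(\emptyset)$ on intervals. Then $\rho_i'\ge0$, and (P2) and (P3) hold. Replacing any $E$ by $E\cup I$ increases the expression in braces by at most $\int_{I\setminus E}\chi_i$. Hence $\rho_i'(I)\le\int_I\chi_i$, so the profile is reduced. By subadditivity, its extension satisfies $\rho_i'(U)\ge\psi_i(U)-\psi_i(\emptyset)$.

Fix an offset in $\mathcal S_1(\lambda+g_1)$ and a cut for Rx 1. Below, $A'$ and $B'$ range over the elementary subsets of $\mathcal F$ that contain $A$ and $B$, respectively.

The choice $E=\mathcal P$ gives $\psi_1(\mathcal P)\le\rho_1(\mathcal P)+g_1|\mathcal F|$. Since $\rho_1(E)\ge\rho_1(E\cap\mathcal T)$ for every $E$, we obtain
$$\rho_1'(\mathcal P\cup A)-\rho_1'(\mathcal P)\ge\inf_{A'}\rho_1(\mathcal P\cup A')-\rho_1(\mathcal P)-g_1|\mathcal F|.$$
For $E\supseteq\mathcal P\cup B$, Lemma 1 gives $\rho_2(E\cup\mathcal T)\le\rho_2(E)+\rho_2(\mathcal T)-\rho_2(E\cap\mathcal T)$. Using $E\cup\mathcal T$ in the definition of $\psi_2(\mathcal T)$, we obtain
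$$\rho_2'(\mathcal T)-\rho_2'(\mathcal P\cup B)\le\psi_2(\mathcal T)-\psi_2(\mathcal P\cup B)\le\rho_2(\mathcal T)-\inf_{B'}\rho_2(\mathcal P\cup B').$$

Enlarging $A$ and $B$ can only decrease the integral in (2). The new value of the cut is therefore at least
$$\inf_{A',B'}\Phi_1(A',B')-g_1|\mathcal F|\ge\lambda|\mathcal F|.$$
The argument for Rx 2 is the same. ∎

## Appendix B: Proof of Lemma 2

We may assume that $U$ is an interval. Divide it into $k$ equal cells. A single slot contributes $O(\sqrt n)$ to the sum, so we may discard $O(1)$ slots at the ends of each cell.

By Jensen's inequality on each cell, the left side is at most $\int_Uf(p_1^{(k)},p_2^{(k)})$. Here $p_1^{(k)}$ and $p_2^{(k)}$ are the step functions formed by the difference quotients of $Q_1$ and $Q_2(\cdot-s)$ over the cells. As $k\to\infty$, they converge almost everywhere to $p_1$ and $p_2(\cdot-s)$. Moreover,
$$\int_Uf(p_1^{(k)},p_2^{(k)})^2\le K^2(P_1L_1+P_2L_2).$$
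The integrands are therefore uniformly integrable, and the integrals converge to the claimed bound. ∎

## Appendix C: Proof of Part 4 of Theorem 2

Put $\sigma=2-1/r$ and $\sigma'=2r-\sigma$. Then $2r-1\le\sigma\le\sigma'\le1$. Write $G=\frac12(F(\sigma)+F(\sigma'))$.

**Upper bound.** For $\beta=1$, the integrand in (12) is $\min\{\phi_i,1-\phi_{i'}\}$. Take
$$\phi_1=\begin{cases}0&\text{on }[0,1-\sigma')\\1&\text{on }[1-\sigma',\sigma)\\r&\text{on }[\sigma,1),\end{cases}\qquad\phi_2=\begin{cases}1-r&\text{on }[0,1-\sigma)\\1&\text{on }[1-\sigma,1).\end{cases}$$
Both functions satisfy $\int_{\mathcal F}\phi_i\ge r|\mathcal F|$ for every $\mathcal F$. If $s_1\ge\sigma$ or $s_1\le-\sigma'$, their sum is at most one wherever the users overlap. Then (12) holds at both receivers, so $\overline\epsilon\le G$.

**Lower bound.** We use the notation of Section VI-B. If some $\mathcal S_i$ is empty, there is nothing to prove. Otherwise, the cuts with $A=B=\mathcal F$ give $X_i(v)\gtrsim rv$. It suffices to show that positive and negative offsets each contribute at least $G-o(1)$ to $\sum_i\Pr(\boldsymbol s_i\notin\mathcal S_i)$.

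*Positive offsets.* If $a_i<1$, take $\mathcal F=[a_i,1)$ and $A=B=\emptyset$ at offset $a_i$. This gives
$$r(1-a_i)\lesssim1-a_i-R_{i'}(0,1-a_i)\lesssim1-R_{i'}(0,1)\lesssim1-r.$$
Hence $a_i\gtrsim\sigma$, which also holds if $a_i=1$.

The proof of part 3 shows that $a\ge1$. If both $a_i<1$, take $\mathcal F=[0,1)$ and $A=B=[0,1-a_{i'})$ to get
$$r\lesssim R_i(0,1-a_{i'})-R_{i'}(0,1-a_i)+a_{i'}.$$
Summing over $i$ gives $a\gtrsim2r$. This also holds if some $a_i=1$, since $1+\sigma\ge2r$. As $F$ is concave and nondecreasing, $\frac12(F(a_1)+F(a_2))\gtrsim G$.

*Negative offsets.* Let $\mathcal L_i=\{1\}\cup((-\mathcal S_i)\cap[0,1])$, and take $y_i\in\mathcal L_i$ for $i=1,2$. If $y_i<1$, use $\mathcal F=[0,1)$ and $A=B=\emptyset$ at offset $-y_i$. Since $R_{i'}(y_i,1)\ge X_{i'}(1-y_i)$, this gives $r\lesssim1-r(1-y_i)$. Hence $y_i\gtrsim\sigma$.

If both $y_i<1$, the choice $A=B=[y_{i'},1)$ gives
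$$r\lesssim R_i(y_{i'},1)-R_{i'}(y_i,1)+(1-y_1-y_2)^++y_{i'}.$$
Summing over $i$, we obtain
$$|y_1+y_2-1|\gtrsim2r-1.\tag{17}$$
Since $\sigma\ge2r-1$, this also holds if some $y_i=1$. There are two cases.

1. Let $b\ge1$. Then (17) gives $b\gtrsim2r$, and $\frac12(F(b_1)+F(b_2))\gtrsim G$ as before.

2. Let $b<1$. Then (17) gives $2\sigma\lesssim b\lesssim2-2r$, which forces $r\le\frac{\sqrt5-1}2$. By hypothesis, $\alpha\ge\frac{3r-1}{2r-1}$. The points $0<b_1<1-b_2<1$ belong alternately to the closed sets $1-\mathcal L_2$ and $\mathcal L_1$. By (17), these sets are disjoint and leave three gaps in $[0,1]$, each of length at least $2r-1-o(1)$. Therefore,
$$\sum_i\big|[0,1]\setminus\mathcal L_i\big|\gtrsim1+3(2r-1)=6r-2.$$
The density of $\boldsymbol s_i$ on $[-1,0]$ is at least $(\alpha-1)/\alpha^2$. Up to $o(1)$, the negative offsets thus contribute at least
$$\frac{(6r-2)(\alpha-1)}{\alpha^2}\ge\frac{2r}{\alpha}\ge G,$$
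where the last step uses $F(x)\le2x/\alpha$.

In both cases $2\epsilon(\lambda)\gtrsim2G$, so $\underline\epsilon\ge G$. ∎
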